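# A short proof of the error bound for robust PCA with compressed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed robust principal component analysis (RPCA) asks for a sparse matrix $S$ and a compressed low-rank matrix $L\cdot C$, given noisy data $Y\approx(L+S)\cdot C$. Ha and Barber proved a deterministic error bound for a convex program that estimates both. We give a short, self-contained proof of their theorem that needs no joint analysis of the two errors. Each row of the sparse estimate is already accurate because the low-rank estimate is feasible, and the low-rank error then follows from a triangle inequality. The proof yields smaller constants under a weaker condition on the nuclear norm penalty. It also shows that one sweep of alternating minimization attains the same bound.

## 1 Introduction

Robust PCA splits a data matrix into a low-rank part $L$ and a sparse part $S$. Convex programs can do this exactly under incoherence conditions [3, 4], and approximately when the entries of $L$ are bounded [1]. Ha and Barber [6] studied the case where the $n\times d$ data matrix is seen only through a compression,

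$$Y\approx (L+S)\cdot C\in\mathbb R^{n\times m},$$

with $m$ possibly much smaller than $d$. Their main result [6, Theorem 1] bounds the total error in $S$ and $P=L\cdot C$.

Their proof, the only one we know of, starts from a joint inequality for the two errors. It splits one error along a tangent space and the other along a support, invokes decomposability of both norms, and absorbs a cross term. A second optimality argument, made row by row, gives the curvature needed to finish.

In this paper, we show that the joint argument can be removed entirely. The errors can be bounded in sequence:

- **Sparse component.** With the low-rank estimate held fixed, each row of the sparse estimate solves a Lasso problem whose noise level is controlled by feasibility alone. This observation is from [6], where it is used only to obtain a cone condition. Combined with first-order optimality, it gives the whole bound for $S$.
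- **Low-rank component.** With the sparse estimate held fixed, the low-rank estimate solves a denoising problem. The sparse error, which has just been bounded, acts as extra noise.

The tools for each step are standard, and we prove what we use. The Lasso calculation follows [2], and the use of first-order optimality follows [7]. The denoising step compares the noise with a subgradient, as in [8, Lemma 4.2] (see also [9, Proposition 7.5]), and our subgradient has the form described in [10].

The closest precedent for the order of the steps is the two-step estimator of [1, Section 3.5], which thresholds entries and then fits a low-rank matrix, for uncompressed data. Blockwise optimality is also used for robust regression in [5], to refine a bound first obtained jointly. Our contribution is to show that the two blockwise steps alone prove the theorem of [6].

**Notation** We follow [6]. The $i$th row of $M$, written as a column vector, is $M_{i*}$. The Frobenius, spectral and nuclear norms are $\|M\|_{\mathsf F}$, $\|M\|$ and $\|M\|_*$. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. For a vector $v$, $\|v\|_0$ is the size of its support and $v_J$ is its restriction to an index set $J$.

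## 2 Problem and method

Let $L^\star,S^\star\in\mathbb R^{n\times d}$, let $C\in\mathbb R^{d\times m}$, and suppose that we observe

$$Y=(L^\star+S^\star)\cdot C+Z, \tag{1}$$

where $Z\in\mathbb R^{n\times m}$ is arbitrary. The targets are $S^\star$ and $P^\star=L^\star\cdot C$. The estimator of [6] is

$$(\widehat P,\widehat S)\in\underset{(P,S):\,\|PC^\top\|_\infty\le\alpha}{\arg\min}\left\{\frac12\|Y-P-S\cdot C\|_{\mathsf F}^2+\nu\|P\|_*+\lambda\|S\|_1\right\}, \tag{2}$$

with parameters $\alpha,\nu\ge0$ and $\lambda>0$.¹ We call $P$ *feasible* if $\|PC^\top\|_\infty\le\alpha$.

## 3 Theoretical results

The assumption on the compression matrix is the restricted eigenvalue property, in the form used in [6].

**Definition 1.** Given $c_1,c_2\ge0$, a matrix $X\in\mathbb R^{m\times d}$ satisfies $\mathsf{RE}_{m,d}(c_1,c_2)$ if

$$\|Xv\|_2\ge c_1\|v\|_2-c_2\sqrt{\frac{\log(d)}m}\,\|v\|_1\quad\text{for all }v\in\mathbb R^d. \tag{3}$$

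The following theorem is proved in the Supplementary Materials below.

**Theorem 1.** *In the model* (1), *let* $\operatorname{rank}(L^\star)\le r$ *and* $\max_i\|S^\star_{i*}\|_0\le s$. *Assume that* $C^\top$ *satisfies* $\mathsf{RE}_{m,d}(c_1,c_2)$ *with* $c_0:=c_1-c_2\sqrt{16s\log(d)/m}>0$, *and that*

$$\alpha\ge\|L^\star CC^\top\|_\infty,\qquad \nu\ge\|Z\|,\qquad \lambda\ge2\|ZC^\top\|_\infty+4\alpha. \tag{4}$$

*Set* $\epsilon=3\lambda\sqrt s/(2c_0)$. *Then every solution of* (2) *satisfies*

$$c_0\max_i\|\widehat S_{i*}-S^\star_{i*}\|_2\le\epsilon\qquad\text{and}\qquad\|\widehat P-P^\star\|_{\mathsf F}\le\nu\sqrt{8r}+\epsilon\sqrt n. \tag{5}$$

*In particular,*

$$\|\widehat P-P^\star\|_{\mathsf F}^2+c_0^2\|\widehat S-S^\star\|_{\mathsf F}^2\le16\,r\nu^2+\tfrac{27}4\,c_0^{-2}sn\lambda^2. \tag{6}$$

*Remark* 1. Theorem 1 of [6] bounds the left-hand side of (6) by $18r\nu^2+9c_0^{-2}sn\lambda^2$. It requires $\nu\ge2\|Z\|$ and otherwise has the same hypotheses, so it follows from the theorem above.

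*Remark* 2. The first bound in (5) holds for each row separately and involves neither $r$ nor $\nu$.

*Remark* 3. The bounds also hold after one sweep of alternating minimization. Take any feasible $P^0$, such as $P^0=0$. Let $\widehat S$ minimize the objective with $P=P^0$, and let $\widehat P$ minimize it over feasible $P$ with $S=\widehat S$. The proof applies unchanged, except that $P^0$ replaces $\widehat P$ in the step for the sparse component. Two-step methods can fail for general observation operators [1, Example 7]. Here they succeed because the constraint is placed on $PC^\top$, which is exactly the quantity that enters the Lasso noise level.

## 4 Discussion

The error bound for compressed robust PCA is a Lasso bound followed by a denoising bound. Both are special cases of the theorem, so any proof must cover them:

- If $L^\star=0$, $\alpha=0$ and $\operatorname{rank}(C)=m$, then only $P=0$ is feasible, and (2) consists of $n$ Lasso problems.
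- If $C=\mathbf I_d$, $s=0$ and $\alpha,\lambda$ are large enough, then (2) is nuclear norm denoising.

In our proof, the interaction between the components adds only a triangle inequality to each of these two arguments.

## Footnotes

¹ Positivity of $\lambda$ is implicit in [6]. If $\lambda=0$, any matrix $M$ with $MC=0$ can be added to $\widehat S$, so no bound can hold for all solutions when $m<d$. In that case (7) below still gives $\widehat SC=S^\star C$. Hence $(\widehat P,S^\star)$ is a solution, and the step for the low-rank component shows that it satisfies (5) and (6).

## References

Section and statement numbers refer to the arXiv versions where these are listed.

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 2012. arXiv:1102.4807.

[2] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.

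[3] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 2011.

[4] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.

[5] A. S. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. *Advances in Neural Information Processing Systems*, 2019. arXiv:1904.06288.

[6] W. Ha and R. F. Barber. Robust PCA with compressed data. *Advances in Neural Information Processing Systems*, 2015.

[7] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011. arXiv:1011.6256.

[8] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 2016. arXiv:1305.2714.

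[9] Y. S. Soh and V. Chandrasekaran. High-dimensional change-point estimation: Combining filtering with convex optimization. arXiv:1412.3731.

[10] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications*, 1992.

# Supplementary materials

## A Proof of Theorem 1

Write $\Delta^P=\widehat P-P^\star$ and $\Delta^S=\widehat S-S^\star$, and note that $P^\star$ is feasible by (4). We apply the following optimality condition once to each component.

**Lemma 1.** *Let $A$ be a linear map between Euclidean spaces, $f$ a real-valued convex function, and $K$ a convex set. Let $y=Ax^\star+w$ with $x^\star\in K$. If $\widehat x$ minimizes $\frac12\|y-Ax\|_2^2+f(x)$ over $K$, then $\delta=\widehat x-x^\star$ satisfies*

$$\|A\delta\|_2^2\le\langle w,A\delta\rangle+f(x^\star)-f(\widehat x).$$

**Sparse component** Fix a row $i$, let $\delta=\Delta^S_{i*}$, and let $J$ be the support of $S^\star_{i*}$. With $\widehat P$ and the other rows held fixed, $\widehat S_{i*}$ minimizes $\frac12\|y-C^\top x\|_2^2+\lambda\|x\|_1$ over $\mathbb R^d$, where

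$$y=(Y-\widehat P)_{i*}=C^\top S^\star_{i*}+w,\qquad w=(Z+P^\star-\widehat P)_{i*}.$$

Since $P^\star$ and $\widehat P$ are feasible, $\|Cw\|_\infty\le\|ZC^\top\|_\infty+2\alpha\le\lambda/2$. Lemma 1 and the triangle inequality on $J$ therefore give

$$\|C^\top\delta\|_2^2\le\frac\lambda2\|\delta\|_1+\lambda\big(\|S^\star_{i*}\|_1-\|\widehat S_{i*}\|_1\big)\le\frac\lambda2\big(3\|\delta_J\|_1-\|\delta_{J^c}\|_1\big). \tag{7}$$

The right-hand side must be nonnegative, so $\|\delta\|_1\le4\|\delta_J\|_1\le4\sqrt s\|\delta\|_2$. By (3), $c_0\|\delta\|_2\le\|C^\top\delta\|_2$. Returning to (7), we get $\|C^\top\delta\|_2^2\le\frac32\lambda\sqrt s\|\delta\|_2\le\epsilon\|C^\top\delta\|_2$. Hence

$$c_0\|\delta\|_2\le\|C^\top\delta\|_2\le\epsilon.$$

This proves the first bound in (5). Summing squares over the rows also gives $\|\Delta^SC\|_{\mathsf F}\le\epsilon\sqrt n$.

**Low-rank component** Let $k=\operatorname{rank}(P^\star)\le r$, and let $\Sigma$ be the $k\times k$ diagonal matrix of its positive singular values. In orthonormal bases of left and right singular vectors of $P^\star$, write

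$$P^\star=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad Z=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix},\qquad\text{and define}\quad W=\begin{pmatrix}\nu\mathbf I_k&0\\0&Z_{22}\end{pmatrix}.$$

Then $\langle W,P^\star\rangle=\nu\|P^\star\|_*$. Since $\|Z_{22}\|\le\|Z\|\le\nu$, we have $\|W\|\le\nu$, and so $\langle W,\widehat P\rangle\le\nu\|\widehat P\|_*$. In these bases, the nonzero entries of $Z-W$ are covered by $k$ rows and $k$ columns, each of length at most $\|Z-W\|\le2\nu$. Thus $\|Z-W\|_{\mathsf F}^2\le8r\nu^2$.

With $\widehat S$ held fixed, apply Lemma 1 on the feasible set, with $A$ the identity and data $Y-\widehat SC=P^\star+(Z-\Delta^SC)$. This gives

$$\|\Delta^P\|_{\mathsf F}^2\le\langle Z-\Delta^SC,\Delta^P\rangle+\nu\|P^\star\|_*-\nu\|\widehat P\|_*\le\langle Z-W-\Delta^SC,\Delta^P\rangle.$$

By the Cauchy–Schwarz and triangle inequalities,

$$\|\Delta^P\|_{\mathsf F}\le\|Z-W\|_{\mathsf F}+\|\Delta^SC\|_{\mathsf F}\le\nu\sqrt{8r}+\epsilon\sqrt n,$$

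which is the second bound in (5). Finally, (5) and $(a+b)^2\le2a^2+2b^2$ give $\|\Delta^P\|_{\mathsf F}^2+c_0^2\|\Delta^S\|_{\mathsf F}^2\le16r\nu^2+3n\epsilon^2$, which is (6). $\square$

## B Proof of Lemma 1 (first-order optimality)

For $0<t\le1$, the point $\widehat x-t\delta=(1-t)\widehat x+tx^\star$ lies in $K$. Comparing its objective value with that of $\widehat x$, and using convexity of $f$, we obtain

$$0\le t\langle w-A\delta,A\delta\rangle+\frac{t^2}2\|A\delta\|_2^2+t\big(f(x^\star)-f(\widehat x)\big).$$

Divide by $t$ and let $t\to0$. $\square$
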